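# A sharp discount threshold for fixed points of softmax policy gradient in the mean-field regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agazzi and Lu proved that fixed points with full support of entropy-regularized policy gradient, for infinitely wide single hidden layer networks, are globally optimal. We ask when such fixed points exist, that is, when the optimal policy is exactly the softmax of such a network. We answer this for linear dynamics $s'=Ms+Ba$, actions in a box, smooth rewards, and ReLU or tanh units. Let $\lambda_1\ge\dots\ge\lambda_u>1$ be the moduli of the unstable uncontrollable eigenvalues, and let
$$\gamma_c=\lambda_1^{-2}(\lambda_2\cdots\lambda_u)^{-1/2}.$$
For discount factors below $\gamma_c$, the optimal policy is representable for every reward and temperature. Above $\gamma_c$, this fails for some smooth reward. On the torus, policy gradient then has no fixed point with full support, and its error is not $O(t^{-\alpha})$ for some $\alpha<1$, whatever the width and initialization. With a finite grid of actions on the torus, the same formula holds with all unstable eigenvalues.

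## 1. Introduction

Policy gradient methods with neural network policies are a standard tool for control in continuous spaces. In the tabular case their theory is well developed, and with entropy regularization softmax policy gradient converges exponentially fast [13]. For networks trained in a nonlinear regime, the basic guarantee is due to Agazzi and Lu [1]. Building on [5], they describe a wide single hidden layer policy by a Wasserstein gradient flow. They show that its fixed points with full support are optimal, and so are the limits of suitably initialized trajectories.

Such a statement has content only if the optimum is attained, and universal approximation does not guarantee this. Kerimkulov, Leahy, Šiška and Szpruch [10, §1.2] note that the existence of the stationary measures considered in [1] is unknown. In supervised learning one can assume that the target is a network. In reinforcement learning the target solves a nonlinear Bellman equation, so the answer is determined by the dynamics, the reward, the temperature and the horizon.

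**Contributions.** We study this question for all linear control systems with actions in a box.

- We identify a critical discount factor $\gamma_c$. Below it, the optimal $Q$-function is exactly a mean-field network for every smooth reward and every temperature (Theorem 3).
- We prove that $\gamma_c$ is sharp for each system (Theorem 4). The obstruction can occur when the optimal $Q$-function is many times differentiable, and it can disappear when the temperature is raised.
- Above the threshold, we obtain a polynomial lower bound on the training error along a sequence of times, for every width and initialization (Theorem 5).

**Related Works.** The closest work is that of Dong, Luo and Ma [6]. For an unregularized problem built on the doubling map, they show that near-optimal policies need exponentially many linear pieces in the horizon. The Hölder regularity of value functions is related to the discount factor and the expansion rate in [9, 17]. These results concern a single expansion rate. The threshold found here involves the whole unstable spectrum.

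Regularity in Barron-type spaces [2, 7] has been studied for uniformly elliptic Hamilton–Jacobi–Bellman equations by Feng and Lu [8], under sufficiently strong discounting. Our transitions are deterministic, and we determine exactly how much discounting is needed. The recent convergence results [4, 14] assume realizability or the existence of a limit.

Mao, Siegel and Xu [12] prove that $H^{(d+3)/2}$ embeds in the ReLU variation space. Counting derivatives in this way suggests the sufficient condition $\gamma\lambda_1^{(d+3)/2}<1$, while Weierstrass-type series suggest the necessary condition $\gamma\lambda_1^2\le1$. In general the threshold lies strictly between the two.

Lemma B.2 below is an anisotropic version of the argument of [12], applied with the dynamical norms of Bowen [3]. The converse uses Riesz products [20] and random signs as in Salem and Zygmund [16]. Deducing slow training from the growth of second moments is an idea of Wojtowytsch and E [18].

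## 2. Linear decision processes and policy gradients

States $s\in\mathbb R^d$ evolve by
$$s'=Ms+Ba,$$
where the action $a$ lies in a compact set $\mathcal A\subset\mathbb R^p$ with a reference probability measure $\bar\pi$. Policies are written as densities with respect to $\bar\pi$. Fix a bounded continuous reward $r(s,a)$, a discount factor $\gamma\in(0,1)$ and a temperature $\tau>0$. The value of a policy is
$$V_\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t(r-\tau\log\pi)(s_t,a_t)\,\Big|\,s_0=s\Big],$$
and $Q_\pi=r+\gamma V_\pi(s')$. The optimal value is the unique bounded solution of the soft Bellman equation [10, Theorem 2.1]
$$V^*(s)=\tau\log\int e^{Q^*(s,a)/\tau}\,\bar\pi(da),\qquad Q^*=r+\gamma V^*(s'),\tag{1}$$
and the optimal policy is $\pi^*=e^{(Q^*-V^*)/\tau}$.

We call the problem *periodic* if $M$ and $B$ are integer matrices and $r$ is $\mathbb Z^d$-periodic in $s$. It is then a decision process with compact state space, the torus, which we identify with $[0,1)^d$. Statements about training refer to this case, with the uniform initial distribution $\rho_0$.

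### Softmax policies in the mean-field regime

Let $\sigma$ be ReLU or $\tanh$. Write $x=(s,a)$, $\bar\omega=(w,b)$ and $\omega=(\omega_0,\bar\omega)$. Let $\mathcal P_2$ be the set of probability measures with $\mathcal M_2(\nu):=\int(1+|\omega|^2)\,d\nu<\infty$. For $\nu\in\mathcal P_2$ set
$$f_\nu(x)=\int\omega_0\,\sigma(w\cdot x+b)\,\nu(d\omega),\qquad \pi_\nu(s,a)=\frac{e^{f_\nu(s,a)}}{\int e^{f_\nu(s,\cdot)}\,d\bar\pi}.$$
We say that $\pi^*$ is *representable* if $\pi^*=\pi_\nu$ on $X:=[0,1]^d\times\mathcal A$ for some $\nu\in\mathcal P_2$.

For a compact set $K$, let $\mathcal N(K)$ be the space of functions with finite norm
$$\|f\|_{\mathcal N(K)}=\inf\Big\{\int(1+|\bar\omega|)\,d|\mu| \;:\; f=\int\sigma(w\cdot x+b)\,\mu(d\bar\omega)\text{ on }K\Big\}.$$
This norm is countably subadditive, and $\|f_\nu\|_{\mathcal N(K)}\le\mathcal M_2(\nu)$. Conversely, every $f\in\mathcal N(K)$ equals some $f_\nu$. To see this, draw $\bar\omega$ from the probability measure $c^{-1}(1+|\bar\omega|)^{-1}|\mu|$ and set $\omega_0=\pm c(1+|\bar\omega|)$ according to the sign of $\mu$. Thus $\pi^*$ is representable exactly when $Q^*$ belongs to $\mathcal N(X)$ up to a function of the state.

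For a periodic problem let $\mathcal E[\nu]=\int V_{\pi_\nu}d\rho_0$, and let $\rho_\pi=\sum_t\gamma^t\,\mathrm{Law}(s_t)$. The policy gradient dynamics of [1] is
$$\partial_t\nu_t=-\operatorname{div}\big(\nu_t\nabla(\omega_0\,g_{\nu_t}(\bar\omega))\big),\qquad g_\nu(\bar\omega)=\int\sigma(w\cdot x+b)\,\delta_\nu\,\pi_\nu\,d\bar\pi\,d\rho_{\pi_\nu},\tag{2}$$
where $\delta_\nu=Q_{\pi_\nu}-\tau\log\pi_\nu-V_{\pi_\nu}$. A *fixed point* is a measure $\nu\in\mathcal P_2$ whose velocity field vanishes $\nu$-almost everywhere. We say it has *full support* if its $\bar\omega$-marginal does. The separation condition of [1] implies full support in this sense.

**Proposition 1.** *For a periodic problem, (2) has a fixed point with full support if and only if $\pi^*$ is representable.*

The forward implication is the optimality argument of [1]. We include the short proof in Appendix A.

## 3. Simplified setting: high temperature

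At high temperature the optimal policy is nearly uniform, and a condition on the spectral radius $\varrho(M)$ suffices.

**Proposition 2.** *Consider a periodic problem with smooth reward and $\gamma\varrho(M)^2<1$. Then $\pi^*$ is representable for all sufficiently large $\tau$.*

We explain informally why low temperatures are different. A plane wave of frequency $k$ has $\mathcal N$-norm of order $|k|^2$. Under the uniform policy, a wave in the reward collected $n$ steps ahead contributes a single wave to the value. Its amplitude is at most $\gamma^n$ and its frequency is $(M^\top)^nk$. This gives the condition in Proposition 2.

A state-dependent policy multiplies this wave by a function of the intermediate states. The spectrum of the product can fill an ellipsoid with semi-axes $\lambda_1^n,\dots,\lambda_u^n$. At its largest scale this ellipsoid contains about $(\lambda_2\cdots\lambda_u)^n$ distinguishable directions, and each neuron serves only one of them. A bounded function can give every direction an amplitude of order $(\lambda_2\cdots\lambda_u)^{-n/2}$. The total cost is then
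$$\gamma^n\lambda_1^{2n}(\lambda_2\cdots\lambda_u)^{n/2}.$$
We will show that this cost is never exceeded, and that a single smooth reward comes arbitrarily close to its exponential rate.

## 4. Results in the general setting

### 4.1. Assumptions

**Assumption 1.** The matrix $B$ is nonzero. The reward is smooth on $\mathbb R^{d+p}$, and it is bounded together with each of its derivatives. One of the following holds.

- **(C)** *Continuous actions:* $\mathcal A=[0,1]^p$ with Lebesgue measure. We let $A$ be the map induced by $M$ on $\mathbb R^d/\mathcal C$, where $\mathcal C=\sum_{t\ge0}\operatorname{Im}(M^tB)$ is the controllable subspace.
- **(G)** *Grid actions:* $\mathcal A=\{0,\frac1q,\dots,\frac{q-1}q\}^p$ with the uniform measure. We let $A=M$.

Let $\lambda_1\ge\dots\ge\lambda_u$ be the moduli of the eigenvalues of $A$ outside the closed unit disc, with multiplicity. Set $\lambda=\lambda_1$ and $\Lambda=\lambda_1\cdots\lambda_u$, with $\lambda=\Lambda=1$ if there are no such eigenvalues. Define
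$$\gamma_c=\lambda^{-3/2}\Lambda^{-1/2}.$$

### 4.2. The critical discount factor

**Theorem 3.** *Let Assumption 1 hold and let $\gamma<\gamma_c$. Then $Q^*\in\mathcal N(X)$ for every $\tau>0$. In particular $\pi^*$ is representable, and in the periodic case (2) has a fixed point with full support.*

The proof follows soft value iteration. We bound all derivatives of its $n$-th increment in a norm adapted to $n$ steps of the dynamics. In case (C), an integration by parts in the action replaces $M$ by a closed-loop matrix and removes the controllable modes.

**Theorem 4.** *Let $M$, $B$ and $\mathcal A$ be as in Assumption 1, and let $\gamma_c<\gamma<1$. In case (G), assume that $M$ and $B$ are integer matrices and that $q$ is a multiple of a suitable integer $q_0(M,B,\gamma)$. Then for every $\tau>0$ there is a reward satisfying Assumption 1 for which $\pi^*$ is not representable, with either activation.*

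*If $M$ and $B$ are integer matrices, the reward can be chosen periodic, and then (2) has no fixed point with full support.*

The proof uses one controlled coordinate to store a clock and a sign. Once per cycle of the clock, the policy flips the sign with a probability that depends on the unstable coordinates. The expected sign is then a Riesz product. We choose its frequencies so that few lie near any line, which makes it nearly orthogonal to every neuron. A harmonic measure argument transfers the resulting bound from the linearized Bellman equation to (1).

### 4.3. Consequences for training

Let $\mathcal G(\nu)=\int V^*d\rho_0-\mathcal E[\nu]$. The energy identity for the gradient flow (2) gives, at finite or infinite width,
$$W_2(\nu_{t_1},\nu_{t_2})^2\le(t_2-t_1)\big(\mathcal E[\nu_{t_2}]-\mathcal E[\nu_{t_1}]\big),\qquad t_1<t_2.\tag{3}$$
This is the only property of the dynamics that we use.

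**Theorem 5.** *For each periodic problem constructed in Theorem 4 there is $\alpha<1$ such that every curve in $\mathcal P_2$ satisfying (3) has*
$$\limsup_{t\to\infty}\,t^\alpha\,\mathcal G(\nu_t)=\infty.$$

## 5. Examples

(a) For $s'=a$, or for a double integrator, $\gamma_c=1$ in both cases (C) and (G).

(b) For $s'=2s+a$ on the circle, $\gamma_c=1$ with continuous actions and $\gamma_c=1/4$ with grid actions. For each $\gamma>1/4$, representability fails for some reward on arbitrarily fine grids.

(c) Let $s=(z,y)\in\mathbb T^m\times\mathbb T$, with $z'=2z$ and $y'=a$. Then $\gamma_c=2^{-(m+3)/2}$. Take $m\ge2$, $\gamma_c<\gamma<1/4$, and the reward given by Theorem 4 for $\tau=1$. No fixed point with full support exists at $\tau=1$. By Proposition 2, one exists for the same reward at every large temperature.

(d) With one hundred uncontrollable modes of modulus $1.01$, we have $\gamma_c\approx0.60$. Lemma B.3 shows that $Q^*\in C^k$ whenever $\gamma\lambda^k<1$. At $\gamma=0.9$ the optimal policy is therefore always $C^{10}$, and yet it need not be representable.

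## 6. Conclusions and future work

For linear systems, one spectral quantity decides whether mean-field softmax policies attain the optimum for all smooth rewards. It combines the largest expansion rate $\lambda$ with the volume growth $\Lambda$, and it is the same for ReLU and tanh.

We have not treated the critical case $\gamma=\gamma_c$, and we do not claim that the rewards of Theorem 4 are generic. The constants in Theorem 3 depend on the dimension. Below the threshold we prove that optimal fixed points exist, but not that training converges to them. It would also be interesting to find the threshold for nonlinear dynamics, where the unstable directions vary with the state.

## Appendix A. Fixed points and representability

*Proof of Proposition 1.* Let $\nu$ be a fixed point with full support, and write $\rho=\rho_{\pi_\nu}$. The $\omega_0$-component of the velocity is the continuous function $g_\nu$, so $g_\nu\equiv0$. Neurons span a dense subspace of $C(X)$ [11]. Hence $\delta_\nu=0$ almost everywhere for $\rho\otimes\bar\pi$, and $V_{\pi_\nu}$ solves (1) at $\rho$-almost every state.

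Since $\pi_\nu>0$, the image of $\rho\otimes\bar\pi$ under $(s,a)\mapsto s'$ is absolutely continuous with respect to $\rho$. The soft Bellman operator is therefore a contraction on $L^\infty(\rho)$. It follows that $V_{\pi_\nu}=V^*$ and $\pi_\nu=\pi^*$ almost everywhere. As $\rho\ge\rho_0$, continuity gives $\pi_\nu=\pi^*$ on $X$.

Conversely, suppose $\pi_\nu=\pi^*$. Double the output weights of $\nu$, and average the resulting measure with $\delta_0\otimes N(0,I)$. The new measure has full support and the same policy. Its velocity field vanishes identically, by (1). ∎

## Appendix B. Proofs of representability

The optimal policy depends only on $r/\tau$, so we set $\tau=1$ from now on, except in the proof of Proposition 2. Fourier transforms use the kernel $e^{-2\pi i\xi\cdot x}$. We write $\mathrm{poly}(n)$ for a bound of the form $C(1+n)^C$.

**Lemma B.1.** *For smooth $F:\mathbb R\to\mathbb R$ and $N\ge1$,*
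$$\|F\|_{\mathcal N([-R,R])}\le C_R\sum_{j=0}^3N^{2-j}\|F^{(j)}\|_{L^1(-2R,2R)}.$$

*Proof.* After multiplying by a cutoff, we may assume that $F$ is supported in $(-2R,2R)$. For ReLU, use $F(x)=\int\sigma(x-y)F''(y)\,dy$.

For tanh, write $g_N=Ng(N\,\cdot)$ for any function $g$. Fix a real $\varphi$ such that $\hat\varphi\in C_c^\infty$ equals $1$ near $0$. The Fourier transform of $\sigma'$ is smooth and has no zeros. So there are Schwartz functions $\kappa,\tilde\kappa$ with
$$\varphi=\sigma'*\kappa,\qquad \varphi-\varphi_{1/2}=\sigma'*\tilde\kappa''.$$
With $N_j=2^jN$, telescoping $\varphi_{N_j}*F$ gives
$$F=\sigma(N\,\cdot)*\kappa_N*F'+\sum_{j\ge1}N_j^{-2}\,\sigma(N_j\,\cdot)*\tilde\kappa_{N_j}*F'''.$$
The norm of $\sigma(N\,\cdot)*g$ is at most $CN\int(1+|y|)|g(y)|\,dy$. The total is therefore at most $C(N\|F'\|_1+N^{-1}\|F'''\|_1)$. ∎

The representing measures above are explicit and linear in $F$, so they can be integrated over a parameter.

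**Lemma B.2.** *Let $K\subset\mathbb R^d$ be compact and let $k>(d+3)/2$. For every symmetric matrix $H\succeq I$ and every real $G\in C_c^\infty(\mathbb R^d)$,*
$$\|G\|_{\mathcal N(K)}\le C_{K,k}\,\|H\|^{3/4}(\det H)^{1/4}\,\big\|(1+|H^{-1/2}\xi|)^k\hat G\big\|_2 .$$

Taking $H=I$ shows that smooth functions belong to $\mathcal N(K)$.

*Proof.* First let $G\in L^2$ be real, with spectrum in a centered ellipsoid $E$ that contains the unit ball. Let $N(v)\in[1,N]$ be the radius of $E$ in the direction $v$. Polar coordinates give
$$G(x)=\int_{S^{d-1}}G_v(v\cdot x)\,dv,\qquad G_v(y)=\int_0^{N(v)}\hat G(tv)\,t^{d-1}e^{2\pi ity}\,dt .$$
By Plancherel's theorem,
$$\|G_v^{(j)}\|_2\le CN(v)^{j+(d-1)/2}\Big(\int_0^\infty|\hat G(tv)|^2t^{d-1}dt\Big)^{1/2},\qquad j\le3.$$
Apply Lemma B.1 to $\operatorname{Re}G_v$ with parameter $N(v)$, and then apply Cauchy–Schwarz in $v$. Since $\int N(v)^d\,dv=d\,|E|$, we obtain
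$$\|G\|_{\mathcal N(K)}\le C\Big(\int N(v)^{d+3}dv\Big)^{1/2}\|G\|_2\le CN^{3/2}|E|^{1/2}\|G\|_2 .$$

In general, split $\hat G$ along the ellipsoids $\{|H^{-1/2}\xi|\le2^j\}$, $j\ge0$. The $j$-th piece contributes at most $C2^{j((d+3)/2-k)}$ times the claimed bound, and these factors are summable. ∎

We now choose a closed-loop matrix $\tilde M=M+B\Phi$. In case (G), take $\Phi=0$. In case (C), the pole assignment theorem [19] lets us prescribe the characteristic polynomial of $\tilde M$ on $\mathcal C$, and we make $\tilde M$ nilpotent there. In both cases $\tilde M$ has the same unstable eigenvalues as $A$. Define
$$|v|_n^2=\sum_{t=0}^n|\tilde M^tv|^2=v^\top H_nv .$$
Then
$$|v|\le|v|_n\le|v|_{n+1},\qquad|\tilde Mv|_n\le|v|_{n+1},\qquad|Mv|_n\le C|v|_{n+1}.\tag{B.1}$$
The last bound holds because $Mv=\tilde Mv-B\Phi v$ and $\tilde M^dB\Phi=0$. Hadamard's inequality in a complex Jordan basis of $\tilde M$ gives the second of the bounds
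$$\|H_n\|\le\mathrm{poly}(n)\lambda^{2n},\qquad\det H_n\le\mathrm{poly}(n)\Lambda^{2n},\tag{B.2}$$
and the first is immediate from the Jordan form. Set
$$[G]_{k,n}=\sup\{\|\partial_{v_1}\cdots\partial_{v_j}G\|_\infty:\ 0\le j\le k,\ |v_i|_n\le1\}.$$

Soft value iteration is defined by $V_0=0$, $Q_n=r+\gamma V_n(s')$ and $V_{n+1}=\log\int e^{Q_n}d\bar\pi$. Each $V_n$ is smooth with bounded derivatives, and the sequence is uniformly bounded. Put $\Delta_n=V_{n+1}-V_n$.

**Lemma B.3.** *For every $k$, we have $[\Delta_n]_{k,n}\le\mathrm{poly}(n)\gamma^n$.*

*Proof.* Let $\tilde\pi_n$ be the average over $t\in[0,1]$ of the softmax policies of $(1-t)Q_n+tQ_{n+1}$. Differentiating in $t$ gives
$$\Delta_{n+1}(s)=\gamma\int\Delta_n(s')\,\tilde\pi_n(s,a)\,\bar\pi(da).\tag{B.3}$$
This proves the case $k=0$. Assume the claim for $k-1$, and write
$$x_n=[\Delta_n]_{k,n},\qquad \bar x_n=1+\sum_{t\le n}x_t.$$

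For $|v|_{n+1}\le1$, call the following two operators on functions of $(s,a)$ *admissible*: the state derivative $\partial_v$, and $D_v=\partial_v+(\Phi v)\cdot\nabla_a$. They satisfy
$$\partial_v\big(G(s')\big)=(\partial_{Mv}G)(s'),\qquad D_v\big(G(s')\big)=(\partial_{\tilde Mv}G)(s').$$
By (B.1), admissible derivatives of $G(s')$ of order $j\le k$ are bounded by $C[G]_{j,n}$.

Both $[V_n]_{j,n}$ and $[V_{n+1}]_{j,n}$ are at most $\sum_{t\le n}[\Delta_t]_{j,t}$. This sum is bounded uniformly in $n$ for $j<k$, and is at most $\bar x_n$ for $j=k$. The chain rule is linear in the derivatives of top order. Hence admissible derivatives of $\tilde\pi_n$ are bounded by $C$ in orders below $k$, and by $C\bar x_n$ in order $k$.

Apply to the integrand of (B.3) the identity
$$\partial_{v_1}\cdots\partial_{v_k}=D_{v_1}\cdots D_{v_k}-\sum_{i=1}^k\big((\Phi v_i)\cdot\nabla_a\big)\,\partial_{v_1}\cdots\partial_{v_{i-1}}D_{v_{i+1}}\cdots D_{v_k}.$$
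The sum vanishes in case (G). In case (C), the divergence theorem turns it into boundary integrals of admissible derivatives of order $k-1$. These are bounded by $\mathrm{poly}(n)\gamma^n$.

Expand the remaining term by the Leibniz rule. If all derivatives fall on $\Delta_n(s')$, the integral is at most $x_n$, because $\tilde\pi_n$ is a probability density. The other terms are at most $\mathrm{poly}(n)\gamma^n\bar x_n$. Thus
$$x_{n+1}\le\gamma x_n+\mathrm{poly}(n)\gamma^n\bar x_n .$$
Since $\bar x_n$ is increasing, iteration gives $x_{n+1}\le\mathrm{poly}(n)\gamma^n\bar x_n$. Then $\bar x_{n+1}\le(1+\mathrm{poly}(n)\gamma^n)\bar x_n$, so $\bar x_n$ is bounded. The claim follows. ∎

*Proof of Theorem 3.* Let $K$ be a ball containing $M[0,1]^d+B\mathcal A$, and let $\chi\in C_c^\infty$ equal $1$ on $K$. Fix an integer $k>(d+3)/2$. By Lemma B.3 and (B.1), $[\chi\Delta_n]_{k,n}\le\mathrm{poly}(n)\gamma^n$. The vectors $H_n^{-1/2}e_i$ have $|\cdot|_n$-norm one, so Plancherel's theorem gives
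$$\big\|(1+|H_n^{-1/2}\xi|)^k\,\widehat{\chi\Delta_n}\big\|_2\le\mathrm{poly}(n)\gamma^n .$$
Lemma B.2 and (B.2) now yield
$$\|\Delta_n\|_{\mathcal N(K)}\le\mathrm{poly}(n)\big(\gamma\lambda^{3/2}\Lambda^{1/2}\big)^n=\mathrm{poly}(n)(\gamma/\gamma_c)^n .$$
Hence $V^*=\sum_n\Delta_n\in\mathcal N(K)$. A neuron composed with $(s,a)\mapsto s'$ is a neuron whose weights are larger by at most a constant factor. Since $r$ is smooth, $Q^*\in\mathcal N(X)$. ∎

*Proof of Proposition 2.* Let $\mathcal W$ be the Banach algebra of real periodic functions with $\sum_k(1+|k|)^2|\hat v(k)|<\infty$. Applying Lemma B.1 to each wave shows that $\mathcal W\subset\mathcal N(K)$ for every compact $K$. The map
$$(\epsilon,v)\mapsto v-\log\int\exp\big(\epsilon r+\gamma v(s')\big)\,d\bar\pi$$
is analytic from a neighborhood of $0$ in $\mathbb R\times\mathcal W$ to $\mathcal W$, and it vanishes at $0$. Its derivative in $v$ at $0$ is $I-\gamma\bar P$, where $\bar Pv=\int v(s')\,d\bar\pi$.

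The operator $\bar P^n$ sends the wave of frequency $k$ to a multiple, of modulus at most one, of the wave of frequency $(M^\top)^nk$. So $\|\bar P^n\|\le\max(1,\|M^n\|)^2$, and $I-\gamma\bar P$ is invertible. For small $\epsilon=1/\tau$, the implicit function theorem gives a zero $v\in\mathcal W$. By uniqueness in (1), $V^*=\tau v$. We conclude as in Theorem 3. ∎

## Appendix C. Proofs of non-representability

Here $A$ is an $m\times m$ matrix with $\lambda>1$. Let $T=A^\top$. Let $E$ be the unstable subspace of $T$, and let $\Pi$ be the spectral projection onto $E$. For a large integer $L$, put $S=(T^L|_E)^{-1}$. Then $\|S\|\to0$ as $L\to\infty$, and we assume that $\|S\|\le\frac12$ and $\|S\|\|\Pi\|\le1$. In Section C.1, the constants $c,C$ do not depend on $L$.

### C.1. A Riesz product that is nearly orthogonal to every neuron

**Lemma C.1.** *For large $L$ there is a nonempty symmetric set $D\subset\mathbb Z^m\setminus\{0\}$ with the following properties.*

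1. *The points $\Pi k$, $k\in D$, are at mutual distance at least $1$, and $|S\Pi k|\le\frac18$.*
2. *$|D|\ge c(\Lambda/\lambda)^L$.*
3. *At most $J:=CL^m$ of the points $\Pi k$ lie within distance $2$ of any line.*
4. *There is a real trigonometric polynomial $u$ with $\|u\|_\infty\le1$, spectrum $D$, and all coefficients equal to $\pm\beta$, where $\beta=c(L|D|)^{-1/2}$.*

*Proof.* Fix a closed ball $O\subset E$ that avoids $0$ and lies in $\{|x|\le\frac1{10}\}$. The set $T^LO$ has volume $c\Lambda^L$ in $E$, and its points have norm at most $CL^m\lambda^L$. Put $c_0=\sqrt m\,\|\Pi\|$. A maximal $(2c_0+1)$-separated subset of $T^LO$ has at least $c\Lambda^L$ points.

Round these points to $\mathbb Z^m$ and call the result $D_0$. Rounding and then applying $\Pi$ moves each point by at most $c_0$. The distance between $T^LO$ and $-T^LO$ tends to infinity. Hence property 1 holds for $D_0\cup(-D_0)$ when $L$ is large. Also $|D_0|\le e^{CL}$.

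Color the points of $\Pi D_0$ independently and uniformly with $\lceil\lambda^L\rceil$ colors. A finite set within distance $2$ of a line lies within distance $4$ of the segment joining two of its points with extreme projections on the line. The $4$-neighborhood of a segment between points of $\Pi D_0$ contains at most $n_0=CL^m\lambda^L$ points of $\Pi D_0$. The probability that $j$ of them have a given color is at most
$$\big(en_0\lambda^{-L}/j\big)^j,$$
which is at most $e^{-j}$ for $j\ge e^2n_0\lambda^{-L}$. There are at most $e^{CL}$ choices of segment and color. So for some coloring, each such neighborhood contains at most $CL^m$ points of each color. Let $D_+\subset D_0$ be the largest color class and set $D=D_+\cup(-D_+)$. This gives properties 2 and 3.

Finally, consider $\sum_{k\in D_+}\pm\cos(2\pi k\cdot z)$ with independent signs. Its gradient is at most $e^{CL}$, so its supremum is determined up to an error of $1$ on a net of $e^{CL}$ points of the torus. By Hoeffding's inequality and a union bound, some choice of signs has supremum norm at most $C\sqrt{L|D|}$. Dividing by this number gives $u$. ∎

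Choose a unit vector $v\in\mathbb C^m$ that is an eigenvector of $A$ for an eigenvalue of modulus $\lambda$. With the bilinear product, $|v\cdot T^tk|=\lambda^t|v\cdot k|$. Choose $k_*\in\mathbb Z^m$ with $|v\cdot k_*|\ge\max_{k\in D}|k|$, and put $h(z)=\cos(2\pi k_*\cdot z)$. For $n\ge0$ define
$$U_n(z)=h(A^{L(n+1)}z)\prod_{j=1}^nu(A^{Lj}z),\qquad\Psi_n=\Big(\frac{\lambda^{2L}}{J\beta}\Big)^nU_n .$$

**Lemma C.2.** *Fix a real $\psi\in C_c^\infty(\mathbb R^m)$ with $\int\psi=1$. For large $L$, the following hold.*

1. *For every $\tilde\psi\in C_c^\infty(\mathbb R^m)$ and all $n,w,b$,*
$$\Big|\int\tilde\psi\,\Psi_n\,\sigma(w\cdot z+b)\,dz\Big|\le C_{\tilde\psi}(1+|w|+|b|).$$
*The constant depends only on bounds for the support and finitely many derivatives of $\tilde\psi$.*
2. *$\int\psi\Psi_nU_n\ge\frac14\big(cL^{-m-1/2}\gamma_c^{-L}\big)^n$.*
3. *$\sup_n\sum_{n'\ne n}\big|\int\psi\Psi_nU_{n'}\big|<\infty$.*

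*Proof.* The frequencies of $U_n$ form the set
$$\Sigma_n=\Big\{\pm T^{L(n+1)}k_*+\sum_{j=1}^nT^{Lj}k_j:\ k_j\in D\Big\}.$$
We first establish three facts about it.

*Size.* If $\lambda^L\ge4$, the sum over $j$ contributes at most $\frac12|v\cdot k_*|\lambda^{L(n+1)}$ to $|v\cdot k|$. Therefore
$$\tfrac12\le\frac{|v\cdot k|}{|v\cdot k_*|\,\lambda^{L(n+1)}}\le\tfrac32\qquad(k\in\Sigma_n).\tag{C.1}$$
Frequencies with opposite leading signs are at distance at least $\lambda^{L(n+1)}$.

*Separation.* For $1\le j\le n$,
$$S^j\Pi\sum_{i=1}^jT^{Li}k_i=\Pi k_j+e_j,\qquad|e_j|\le\tfrac18\big(1+\tfrac12+\cdots\big)=\tfrac14.\tag{C.2}$$
Apply this at the largest index where two strings $(k_j)$ with the same leading sign differ. Their frequencies are at distance at least $1/(2\|S\|\|\Pi\|)$. So all the listed frequencies are distinct, and their minimal distance tends to infinity with $L$, uniformly in $n$. In particular, every coefficient of $U_n$ has modulus $\frac12\beta^n$.

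*Points near a line.* Suppose that $k\in\Sigma_n$ is within distance $1$ of a given line, and that its leading sign and $k_n,\dots,k_{j+1}$ are known. Subtract the known terms and apply $S^j\Pi$, which has norm at most one. By (C.2), $\Pi k_j$ is within distance $2$ of a known line. This leaves at most $J$ choices for $k_j$. Hence at most $2J^n$ points of $\Sigma_n$ lie within distance $1$ of any line. Covering by parallel tubes, at most $CR^{m-1}J^n$ lie within distance $R\ge1$.

We now prove the three claims. Write $\langle x\rangle=1+|x|$, and $w=|w|e$ with $|e|=1$. On the support of $\tilde\psi$ we have $\sigma(w\cdot z+b)=F(e\cdot z)$, where $F$ is $\sigma(|w|\,\cdot+b)$ times a fixed cutoff. Since $\sigma$ is Lipschitz and $\sigma''$ is a finite measure,
$$|\hat F(t)|\le C_{\tilde\psi}(1+|w|+|b|)\langle t\rangle^{-2}.$$
Using $\langle t\rangle^{-2}\le\langle k\rangle^{-2}\langle k-te\rangle^2$ and the rapid decay of the Fourier transform of $\tilde\psi$, we get
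$$\Big|\int\tilde\psi\,e^{-2\pi ik\cdot z}F(e\cdot z)\,dz\Big|=\Big|\int\hat F(t)\,\widehat{\tilde\psi}(k-te)\,dt\Big|\le\frac{C_{\tilde\psi}(1+|w|+|b|)}{\langle k\rangle^2\,\langle\operatorname{dist}(k,\mathbb Re)\rangle^{m}} .$$
The count of points near a line gives $\sum_{k\in\Sigma_n}\langle\operatorname{dist}(k,\mathbb Re)\rangle^{-m}\le CJ^n$. By (C.1), $|k|\ge\lambda^{Ln}$ on $\Sigma_n$. The coefficients of $\Psi_n$ have modulus $\frac12\lambda^{2Ln}J^{-n}$. Summing over $\Sigma_n$ proves claim 1.

For large $L$, separation gives $\sum_{k'\in\Sigma_n\setminus\{k\}}|\hat\psi(k-k')|\le\frac12$ for all $n$ and all $k\in\Sigma_n$. So $\int\psi U_n^2$ is at least half the sum of the squared coefficients:
$$\int\psi U_n^2\ge\tfrac14(\beta^2|D|)^n .$$
Claim 2 follows, because $\lambda^{2L}\beta|D|/J\ge cL^{-m-1/2}\lambda^{2L}(\Lambda/\lambda)^{L/2}$.

Finally, let $n\ne n'$ and $\bar n=\max(n,n')$. By (C.1), the symmetric sets $\Sigma_n$ and $\Sigma_{n'}$ are at distance at least $\frac18\lambda^{L\bar n}$. The sum of the moduli of the coefficients of $\Psi_nU_{n'}$ is at most exponential in $\bar n$. Since $\hat\psi$ decays faster than any power, $|\int\psi\Psi_nU_{n'}|\le C_L2^{-\bar n}$. This proves claim 3. ∎

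### C.2. Proof of Theorem 4

**Step 1: coordinates.** In case (C), let $Z:\mathbb R^d\to\mathbb R^m$ be a linear surjection with kernel $\mathcal C$. Choose it with integer entries if $M$ and $B$ are integer matrices. Represent $A$ by $ZM=AZ$. Then $z=Zs$ satisfies $z'=Az$.

In case (G), take $Z=qI$. Then $z'\equiv Az$ modulo $\mathbb Z^d$. This suffices, since in this case all functions of $z$ below are periodic.

Choose an affine right inverse $z\mapsto s(z)$ of $Z$, and $\psi$ as in Lemma C.2, such that $s(\operatorname{supp}\psi)\subset(0,1)^d$. In case (G), take $s(z)=z/q$ and $\operatorname{supp}\psi\subset(0,1)^d$, so that $\psi$ does not depend on $q$. Fix $\theta<1$ with $\gamma\theta>\gamma_c$. Then fix $L\ge2$ so large that Lemma C.2 holds and
$$e^{c_1}:=cL^{-m-1/2}(\gamma\theta/\gamma_c)^L>1 .$$

**Step 2: a clock and a sign.** For $j\in\mathbb Z/L\mathbb Z$, choose smooth functions $\chi_j:\mathbb R/\mathbb Z\to[-1,1]$ with disjoint supports, such that $\chi_j(y+\frac12)=-\chi_j(y)$ and $\chi_j=1$ on some arc.

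For a large even integer $q_1$, choose smooth $\frac12$-periodic functions $\zeta_j\ge0$, supported in $\{|\chi_j|=1\}$, whose average over every coset of $q_1^{-1}\mathbb Z/\mathbb Z$ is $1$. To obtain them, take a $\frac12$-periodic bump that is positive on a closed arc of length $1/q_1$, and divide it by its coset average. Put $\eta_j=\zeta_j\chi_j$.

Pick a nonzero column $Be_i$ and a vector $w_0$ such that $g=w_0\cdot Be_i$ is a positive integer. Take $w_0$ to be an integer vector if $B$ is an integer matrix. Put $y=w_0\cdot s$ modulo $1$, and $q_0=gq_1$. In both cases (C) and (G), for every $s$, the law of $y'=w_0\cdot s'$ under $\bar\pi$ is invariant under translation by $1/q_1$.

Write $\mathbb E$ for the expectation of a function of $y'$ under this law. The choices above give
$$\mathbb E\zeta_j=1,\qquad\mathbb E\eta_j=\mathbb E\chi_j^3=\mathbb E[\zeta_i\chi_j^3]=0,\qquad\mathbb E[\eta_i\chi_j^3]=\mathbf 1_{i=j}.\tag{C.3}$$
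Set $u_0=u$ and $u_j=1$ for $j\ne0$, and define
$$\pi_0(s,a)=1+\theta\sum_j\Big[\chi_j(y)^2\big(\zeta_{j+1}(y')-1\big)+\chi_j(y)^3\,u_j(z)\,\eta_{j+1}(y')\Big].$$
We have $\pi_0\ge1-\theta$, because $\sum_j\chi_j^2\le1$ and $|\chi_j^3u_j\eta_{j+1}|\le\chi_j^2\zeta_{j+1}$. By (C.3), $\pi_0$ is a policy, and its transition operator $P$ satisfies
$$P\big[\chi_{j+1}(y)^3F(z)\big]=\theta\,\chi_j(y)^3\,u_j(z)\,F(Az).\tag{C.4}$$

**Step 3: a family of rewards.** Let $R(s)=\chi_0(y)^3h(z)$ and
$$r_\epsilon=\log\pi_0+\epsilon R .$$
For real $\epsilon$ these rewards satisfy Assumption 1. They are periodic when $M$ and $B$ are integer matrices. Equation (1) reads
$$V=\epsilon R+\log P(e^{\gamma V}).$$
At $\epsilon=0$ its solution is $V=0$, and its linearization $I-\gamma P$ is invertible on the bounded continuous functions. The holomorphic implicit function theorem gives a solution $V_\epsilon$ that is holomorphic, in the supremum norm, near a closed complex disc $|\epsilon|\le\epsilon_0$. For real $\epsilon$ this solution is real by local uniqueness, so it is the optimal value.

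Put $Q_\epsilon=r_\epsilon+\gamma V_\epsilon(s')$. Its derivative at $\epsilon=0$ is
$$\dot Q=R(s)+\gamma\sum_{t\ge0}\gamma^t(P^tR)(s').$$
By (C.4),
$$P^tR=\theta^t\,\chi_{-t}(y)^3\,h(A^tz)\prod_{i=0}^{t-1}u_{i-t}(A^iz).$$
Integrating against $\eta_1(y')$ keeps only the terms with $t=L(n+1)-1$, by (C.3). Therefore
$$\int\eta_1(y')\,\dot Q(s,a)\,\bar\pi(da)=\theta^{-1}\sum_{n\ge0}(\gamma\theta)^{L(n+1)}U_n(z).\tag{C.5}$$

**Step 4: test functionals.** For $f\in C(X)$ and $n\ge1$, define
$$\ell_n(f)=\iint\psi(z)\,\Psi_n(z)\,\eta_1(y')\,f(s(z),a)\,\bar\pi(da)\,dz ,$$
where $y'$ is evaluated at $(s(z),a)$. By (C.3), $\ell_n$ vanishes on functions of the state. Moreover,
$$|\ell_n(f)|\le C^n\sup_X|f|,\qquad|\ell_n(f)|\le C\|f\|_{\mathcal N(X)} .\tag{C.6}$$
The first bound follows from $|U_n|\le1$. For the second, fix $a$. A neuron in $(s,a)$ restricts to a neuron in $z$, with weights larger by at most a constant factor. Lemma C.2(1) applies with $\tilde\psi=\psi\,\eta_1(y')$, uniformly in $a$.

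On the other hand, (C.5) and Lemma C.2(2)–(3) give
$$\ell_n(\dot Q)\ge ce^{c_1n}-C.\tag{C.7}$$

**Step 5: from the linearization to the optimal policy.** The functions
$$\phi_n(\epsilon)=\frac1n\log\Big|\frac{\ell_n(Q_\epsilon-Q_0)}{\epsilon}\Big|$$
are subharmonic near the disc $|\epsilon|\le\epsilon_0$. By (C.6) and the maximum principle, they are bounded above there by a constant $C_1>0$ independent of $n$. By (C.7), $\liminf_n\phi_n(0)\ge c_1$.

Let $\mathfrak h_\delta$ be the harmonic measure, seen from $0$, of the disc with the slit $[\delta,\epsilon_0]$ removed. The mass it gives to the circle tends to $0$ as $\delta\to0$, by Beurling's estimate [15]. Subharmonicity and the reverse Fatou lemma give
$$c_1\le\int\limsup_n\phi_n\,d\mathfrak h_\delta .$$
If $\limsup_n\phi_n\le0$ on all of $(0,\epsilon_0]$, the right-hand side would be at most $C_1$ times the mass of the circle. This is impossible for small $\delta$. So some real $\epsilon\in(0,\epsilon_0]$ has $\limsup_n\phi_n(\epsilon)>0$.

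Take $r=r_\epsilon$, so that $Q^*=Q_\epsilon$. The function $Q_0=\log\pi_0$ is smooth, so $\ell_n(Q_0)$ is bounded by (C.6). Hence there is $c_2>0$ such that
$$|\ell_n(Q^*)|\ge e^{2c_2n}\quad\text{for infinitely many }n.\tag{C.8}$$
If $\pi^*=\pi_\nu$ on $X$, then $Q^*-f_\nu$ is a function of the state. This gives $|\ell_n(Q^*)|=|\ell_n(f_\nu)|\le C\mathcal M_2(\nu)$ for all $n$, contradicting (C.8). The statement about fixed points follows from Proposition 1. ∎

### C.3. Proof of Theorem 5

We first check that $V^*$ is Hölder continuous. Let $o(v)=\|V^*(\cdot+v)-V^*\|_\infty$. Equation (1) gives
$$o(v)\le C|v|^\varsigma+\gamma\,o(Mv)\qquad\text{for every }\varsigma\in(0,1].$$
Choose $\varsigma$ with $\gamma\|M\|^\varsigma<1$ and iterate.

Let $n$ be a large index satisfying (C.8), and let $\mathcal M_2(\nu)\le e^{c_2n}$. Put $F=\log(\pi_\nu/\pi^*)$. By (C.6),
$$|\ell_n(F)|=|\ell_n(f_\nu)-\ell_n(Q^*)|\ge1,$$
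and hence $\sup_X|F|\ge C^{-n}$.

The function $f_\nu$ and its log-partition function are $\mathcal M_2(\nu)$-Lipschitz. So $F$ has Hölder constant at most $Ce^{c_2n}$ on $X$. Consequently $|F|\ge\frac12C^{-n}$ on a set of $\rho_0\otimes\bar\pi$-measure at least $e^{-C'n}$. Since $\pi^*$ is bounded below,
$$\|\pi_\nu-\pi^*\|_{L^1(\rho_0\otimes\bar\pi)}\ge e^{-C''n}.$$

By (1), $r-\log\pi_\nu=V^*(s)-\gamma V^*(s')-F$. Summing along trajectories gives
$$\mathcal G(\nu)=\int D_{\mathrm{KL}}\big(\pi_\nu(s,\cdot);\pi^*(s,\cdot)\big)\,\rho_{\pi_\nu}(ds).$$
Use $\rho_{\pi_\nu}\ge\rho_0$ and Pinsker's inequality. We obtain a constant $C_2$ such that, for infinitely many $n$,
$$\mathcal M_2(\nu)\le e^{c_2n}\quad\Longrightarrow\quad\mathcal G(\nu)\ge e^{-C_2n}.\tag{C.9}$$

Choose $\alpha<1$ with $c_2\alpha/(1-\alpha)>C_2$, and suppose that $\mathcal G(\nu_t)=O(t^{-\alpha})$. By (3),
$$W_2(\nu_{2^j},\nu_{2^{j+1}})\le\big(2^j\mathcal G(\nu_{2^j})\big)^{1/2}\le C2^{j(1-\alpha)/2},$$
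and the same bound holds with any intermediate time in place of $2^{j+1}$. Summing over $j$ gives $\mathcal M_2(\nu_t)\le C_3t^{1-\alpha}$ for $t\ge1$.

Define $t_n$ by $C_3t_n^{1-\alpha}=e^{c_2n}$. Then (C.9) yields
$$e^{-C_2n}\le\mathcal G(\nu_{t_n})\le Ce^{-c_2n\alpha/(1-\alpha)}$$
for infinitely many $n$. This contradicts the choice of $\alpha$. ∎
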